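\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cdot}{\boldsymbol{\cdot}}
\DeclareMathOperator{\Res}{Res}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\title{The maximum number of modes of discrete Choquet integrals from the uniform distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the largest number of modes of the density of a discrete Choquet integral of $n$ independent uniform variables is asymptotic to $2^{n-1}$. The upper bound comes from the spline formula of Marichal and Kojadinovic, and we construct examples that attain it asymptotically. These examples can be taken to be linear combinations of only $O(n\log^3 n)$ lattice polynomials. We also obtain $2^{n-O(\sqrt n)}$ modes with $k$-additive capacities, for an absolute constant $k$ that we do not compute. Modes are counted regardless of their height.
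\end{abstract}

%------------------------------------------------------------------ Section 1
\section{Introduction}

Let $X_1,\ldots,X_n$ be independent and uniform on $[0,1]$, and let $h$ be a linear combination of lattice polynomials, for instance a discrete Choquet integral. Marichal and Kojadinovic \cite{MK08} (see also \cite{KM09}) expressed the density of $h(X_1,\ldots,X_n)$ as an average of $n!$ B-splines, whose knots are the values of $h$ at the $2^n$ vertices of the cube. By Rolle's theorem, such a density has fewer than $2^{n-1}$ modes when $n\geqslant 2$. This argument uses nothing but the number of knots, and one may ask how much more can be said about the shape of the density, especially when $h$ is nondecreasing.

For the three classical cases covered by \cite{MK08}, much more is true. A weighted sum has a log-concave density, and therefore one mode. The density of a linear combination of order statistics is a single B-spline, which is also unimodal \cite{CS66} (see \cite{Mar26} for a survey). For lattice polynomials the question is one of reliability theory. Reliability polynomials can have more than one inflection point \cite{Gra09,BKK14}, and even arbitrarily many \cite{GM14}, and coherent systems with uniform components and bimodal lifetimes are given in \cite{BB18}. In that case, however, the density is a polynomial of degree less than $n$ on $(0,1)$, so it has $O(n)$ modes. We know of no earlier family of Choquet integrals whose number of modes grows faster than linearly.

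In this note we show that, for general Choquet integrals, the bound given by the spline formula cannot be improved even by a constant factor. If $M_n$ denotes the largest number of modes of the density of a Choquet integral of $n\geqslant 2$ uniform variables, then
\begin{equation}\label{eq:main}
2^{n-1}\Big(1-\frac{C}{\sqrt n}\Big)\;\leqslant\; M_n\;\leqslant\; 2^{n-1}-\frac{n-1}{2}
\end{equation}
for an absolute constant $C$. Very little interaction between the variables is needed. One obtains $(1-o(1))\,2^{n-1}$ modes from a Choquet integral that is a weighted sum in all but $(1+o(1))\log_2 n$ of its variables.

Section 2 collects the formulas we need and a lemma on sign changes. Section 3 proves (\ref{eq:main}). Section 4 turns to the capacities with few parameters that are used in aggregation theory.

We write $[n]:=\{1,\ldots,n\}$ and denote by $\mathfrak S_n$ the set of permutations of $[n]$. A permutation $\sigma$ is identified with the maximal chain formed by the sets $\{\sigma(1),\ldots,\sigma(i)\}$, $0\leqslant i\leqslant n$. The symbols $X_1,X_2,\ldots$ always denote independent uniform variables on $[0,1]$.

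%------------------------------------------------------------------ Section 2
\section{Densities, modes, and sign changes}

For a set function $v:2^{[n]}\to\R$, put $v_i^\sigma:=v(\{\sigma(1),\ldots,\sigma(i)\})$. The \emph{Lov\'asz extension} of $v$ is given by
$$
h_v(\mathbf x):=v(\varnothing)+\sum_{i=1}^n(v_i^\sigma-v_{i-1}^\sigma)\,x_{\sigma(i)}\qquad(x_{\sigma(1)}\geqslant\cdots\geqslant x_{\sigma(n)}).
$$
The linear combinations of lattice polynomials are the functions $h_v$ with $v(\varnothing)=0$. If in addition $v$ is nondecreasing and $v([n])=1$, then $v$ is a \emph{capacity} and $h_v$ is a \emph{Choquet integral}. An increasing affine change of $v$ does not affect the number of modes. We may therefore work with arbitrary nonconstant nondecreasing set functions and normalize at the end.

Let $Y_v:=h_v(X_1,\ldots,X_n)$, and let $\Delta[g:a_0,\ldots,a_n]$ denote the divided difference of $g$. It is proved in \cite[\S3]{MK08} that
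\begin{equation}\label{eq:Eg}
\E[g^{(n)}(Y_v)]=\sum_{\sigma\in\mathfrak S_n}\Delta[g:v_0^\sigma,\ldots,v_n^\sigma]
\end{equation}
whenever $g^{(n-1)}$ is absolutely continuous, and that $Y_v$ has the density
\begin{equation}\label{eq:dens}
f_v(y)=\frac1{(n-1)!}\sum_{\sigma\in\mathfrak S_n}\Delta[(\Cdot-y)_+^{n-1}:v_0^\sigma,\ldots,v_n^\sigma].
\end{equation}
For (\ref{eq:dens}) we assume that $v$ is not constant on any maximal chain, since otherwise $Y_v$ has an atom. We will use two standard expressions for these divided differences. If $y\notin\{a_0,\ldots,a_n\}$, then
\begin{equation}\label{eq:res}
\Delta[(\Cdot-y)_+^{k}:a_0,\ldots,a_n]=\sum_{z>y}\Res\frac{(z-y)^k}{\prod_i(z-a_i)},
\end{equation}
where the sum runs over the poles to the right of $y$. If the $a_i$ are distinct, this reads
\begin{equation}\label{eq:dist}
\Delta[(\Cdot-y)_+^{k}:a_0,\ldots,a_n]=\sum_{i}\frac{(a_i-y)_+^k}{\prod_{j\neq i}(a_i-a_j)}.
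\end{equation}

We say that $f_v$ has \emph{at least $M$ modes} if there are points $y_0<\cdots<y_{2M}$, none of them a value of $v$, such that
\begin{equation}\label{eq:modes}
f_v(y_{2i-1})>\max\{f_v(y_{2i-2}),f_v(y_{2i})\}\qquad(i=1,\ldots,M).
\end{equation}
Thus a plateau is counted at most once. A function has \emph{at least $S$ sign changes} if it takes nonzero values of alternating signs at $S+1$ increasing points. Sign changes on disjoint intervals can be added. If $f_v$ is of class $C^1$ on an interval where $f_v'$ has $S$ sign changes, then $f_v$ has at least $\lfloor S/2\rfloor$ modes.

Convolution with a log-concave density can create modes (see for instance \cite{Arn21}). We need the following version of this phenomenon, in which the signs are those of the Prouhet--Thue--Morse sequence.

\begin{lem}\label{lem:copy}
Let $\psi$ be a nonzero continuous function that vanishes outside $[c,c+w]$ and is orthogonal to all polynomials of degree less than $\kappa$. Let $0\leqslant r\leqslant\kappa$ and $V:=w\sum_{i=1}^r2^iX_i$. Then the function $t\mapsto\E[\psi(t-V)]$ vanishes outside $[c,c+2^{r+1}w]$ and has at least $2^r(\kappa-r)$ sign changes.
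\end{lem}

\begin{proof}
Let $\Psi$ be the $r$-fold primitive of $\psi$ that vanishes to the left of $c$. Integration by parts shows that $\Psi$ vanishes outside $[c,c+w]$ and is orthogonal to the polynomials of degree less than $\kappa-r$. It has at least $\kappa-r$ sign changes, since otherwise its product with some nonzero polynomial of such a degree would be nonnegative. Integrating over $X_1,\ldots,X_r$ gives
$$
\E[\psi(t-V)]=\frac{1}{\prod_{i=1}^r(2^iw)}\sum_{B\subseteq[r]}(-1)^{|B|}\,\Psi\Big(t-w\sum_{i\in B}2^i\Big),
$$
and the $2^r$ summands are supported in disjoint subintervals of $[c,c+2^{r+1}w]$.
\end{proof}

%------------------------------------------------------------------ Section 3
\section{The maximum number of modes}

We begin with the upper bound, which does not require monotonicity.

\begin{prop}\label{prop:upper}
Let $n\geqslant2$ and suppose that $v:2^{[n]}\to\R$ is not constant on any maximal chain. Then $f_v$ has at most $(2^n-n+1)/2$ modes.
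\end{prop}

\begin{proof}
Suppose that (\ref{eq:modes}) holds. Writing (\ref{eq:res}) as a contour integral shows that each $f_v(y_i)$ depends continuously on $v$. We may therefore assume that the $2^n$ values of $v$ are distinct. By (\ref{eq:dens}) and (\ref{eq:dist}), $f_v$ is then a compactly supported spline of class $C^{n-2}$, and $f_v^{(n-1)}$ is a step function with at most $2^n-2$ sign changes. Now $f_v'$ has at least $2M-1$ sign changes, and by Rolle's theorem each of the next $n-2$ differentiations adds at least one. Hence $2M+n-3\leqslant2^n-2$.
\end{proof}

The lower bound takes three steps. We first find a nondecreasing set function that vanishes on almost all sets and whose density satisfies $f'(0+)=f''(0+)=0$. We then spread the zero values over a short interval. On that interval $f'$ is governed by two families of chains, which contribute with opposite signs. Finally, we place the values along these two families at the nodes of two different quadrature rules. The difference of the two contributions then has many vanishing moments, and so it must oscillate.

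Consider nondecreasing set functions $v_\theta$ on $[m]$, $m\geqslant4$, depending smoothly on a parameter $\theta$ in an open subset of $\R^2$. We call $(v_\theta)$ a \emph{flat family} if the following conditions hold.
\begin{enumerate}
\item[(F1)] We have $v_\theta(\varnothing)<0<v_\theta([m])$, and $\Z:=\{A: v_\theta(A)=0\}$ does not depend on $\theta$.
\item[(F2)] Every maximal chain has at least three members outside $\Z$.
\item[(F3)] The map $\theta\mapsto\big(f'_{v_\theta}(0+),f''_{v_\theta}(0+)\big)$ has a \emph{regular zero} $\theta_0$, that is, a zero at which its Jacobian matrix is invertible.
\end{enumerate}
A maximal chain $\sigma$ is \emph{short} if it has exactly three members outside $\Z$. In that case we denote its members in $\Z$ by $A_0^\sigma\subset\cdots\subset A_{m-3}^\sigma$, and the product of the three nonzero values of $v_{\theta_0}$ along it by $\pi_\sigma$.

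\begin{lem}\label{lem:zoom}
Let $(v_\theta)$ be a flat family, and let $u:\Z\to\R$ be strictly increasing with respect to inclusion. There are parameters $\theta(\varepsilon)\to\theta_0$ with the following property. For small $\varepsilon>0$, the set function $v^\varepsilon$ that equals $\varepsilon u$ on $\Z$ and $v_{\theta(\varepsilon)}$ elsewhere is nondecreasing. Moreover, on any compact interval, $s\mapsto f_{v^\varepsilon}(\varepsilon s)$ is of class $C^1$ for small $\varepsilon$, and
\begin{equation}\label{eq:zoom}
\lim_{\varepsilon\to0+}\frac{f'_{v^\varepsilon}(\varepsilon s)}{\varepsilon}
=\frac1{(m-2)!}\sum_{\sigma\ \mathrm{short}}\frac1{\pi_\sigma}\,
\Delta[(\Cdot-s)_+^{m-2}:u(A_0^\sigma),\ldots,u(A_{m-3}^\sigma)]
\end{equation}
uniformly in $s$.
\end{lem}

\begin{proof}
Let $v$ equal $\varepsilon u$ on $\Z$ and $v_\theta$ elsewhere. It is nondecreasing when $\varepsilon>0$ is small and $\theta$ is close to $\theta_0$. By (\ref{eq:dens}) and (\ref{eq:res}),
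\begin{equation}\label{eq:fprime}
f_v'(y)=-\frac1{(m-2)!}\sum_{\sigma\in\mathfrak S_m}\sum_{z>y}\Res\frac{(z-y)^{m-2}}{\prod_i(z-v_i^\sigma)}.
\end{equation}
For $y$ near $0$, let $P(y,\varepsilon,\theta)$ be the contribution of the poles at the positive values of $v_\theta$. It is an integral over a fixed contour in the right half-plane, so it is smooth in a full neighborhood of $(0,0,\theta_0)$. Also, $P(y,0,\theta)=f'_{v_\theta}(y)$ for small $y>0$. By (F3) and the implicit function theorem, we can choose $\theta(\varepsilon)\to\theta_0$ so that $P$ and $\partial P/\partial y$ both vanish at $(0,\varepsilon,\theta(\varepsilon))$. Then $P(\varepsilon s,\varepsilon,\theta(\varepsilon))=O(\varepsilon^2)$ for bounded $s$.

Now take a chain along which $v_{\theta(\varepsilon)}$ has the nonzero values $a_1,\ldots,a_\nu$, listed with multiplicity, and $u$ has the values $u_0<\cdots<u_{m-\nu}$. For $y=\varepsilon s$, its remaining residues add up to
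$$
\varepsilon^{\nu-2}\sum_{i=0}^{m-\nu}\frac{(u_i-s)_+^{m-2}}{\prod_{l}(\varepsilon u_i-a_l)\,\prod_{j\neq i}(u_i-u_j)}.
$$
This is $O(\varepsilon^2)$ when $\nu\geqslant4$. When $\nu=3$, the product $\prod_l(\varepsilon u_i-a_l)$ tends to $-\pi_\sigma$, and (\ref{eq:zoom}) follows from (\ref{eq:dist}). Finally, the knots $\varepsilon u_i$ are simple in each chain, so the density is of class $C^{m-2}$ near $0$.
\end{proof}

We now construct a flat family. Let $\delta\in(0,1/4)$ and $\gamma\in(0,1/10)$ be constants to be chosen, and let $m$ be large. Fix disjoint sets $K,L\subseteq[m-1]$ such that $|K|=\lfloor 2m/3\rfloor$ and $\lambda:=|L|$ is the largest odd integer not exceeding $\delta m$. Call a set $D$ \emph{small} if $D\subseteq[m-1]$, $|D|\leqslant2$, and $D$ is not a two-element subset of $L$. For $\theta=(a,b)$ with $a>\gamma$ and $b>1$, and for every small $D$, put
\begin{equation}\label{eq:family}
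v_\theta(D):=\begin{cases}-a,&\text{if }D\cap L=\varnothing,\\ -\gamma,&\text{otherwise,}\end{cases}
\qquad
v_\theta([m]\setminus D):=\begin{cases}b,&\text{if }D=\varnothing,\\ 1,&\text{if }\varnothing\neq D\subseteq K,\\ \gamma,&\text{otherwise.}\end{cases}
\end{equation}
Let $v_\theta$ vanish on all other sets. Since subsets of small sets are small, $v_\theta$ is nondecreasing.

\begin{lem}\label{lem:family}
There are absolute constants $\gamma$, $\delta$, and $m_0$ such that (\ref{eq:family}) defines a flat family for every $m\geqslant m_0$. Its short chains are the permutations $\sigma$ that satisfy one of the two conditions
\begin{equation}\label{eq:short}
\sigma(1)=m\ \text{ and }\ \sigma(m-1),\sigma(m)\in L;\qquad\quad
\sigma(m)=m\ \text{ and }\ \sigma(1),\sigma(2)\in L.
\end{equation}
\end{lem}

\begin{proof}
Condition (F1) is clear. The number of negative values along $\sigma$ is one if $\sigma(1)=m$. Otherwise it is three if $\{\sigma(1),\sigma(2)\}$ is small, and two if it is not. The positive values are counted in the same way from the other end of $\sigma$. This gives (F2) and (\ref{eq:short}).

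To prove (F3), let $Q_\sigma(z):=\prod_l z/(z-a_l)$, where the $a_l$ are the nonzero values along $\sigma$. For small $y>0$, the rational function in (\ref{eq:fprime}) is $(z-y)^{m-2}z^{-m-1}Q_\sigma(z)$. Hence
$$
f'_{v_\theta}(0+)=-m(m-1)\,J_3,\qquad f''_{v_\theta}(0+)=m(m-1)(m-2)\,J_4,
$$
where
$$
J_k:=\frac1{m!}\sum_{\sigma\in\mathfrak S_m}\sum_{z>0}\Res\, z^{-k}Q_\sigma(z).
$$
It suffices to find a regular zero of $(J_3,J_4)$.

For all but a proportion $O(\delta+1/m)$ of the permutations, the first two and the last two elements lie outside $L\cup\{m\}$. The negative values are then $-a,-a,-a$. The positive values are $(b,\gamma,\gamma)$, $(b,1,\gamma)$, or $(b,1,1)$, in the proportions $\frac13$, $\frac29$, and $\frac49$, up to errors $O(\delta+1/m)$. With these limiting proportions, the average of $Q_\sigma(z)$ is $z^4H(z)/(z+a)^3$, where
$$
H(z):=\frac{z^2}{z-b}\left[\frac1{3(z-\gamma)^2}+\frac2{9(z-1)(z-\gamma)}+\frac4{9(z-1)^2}\right].
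$$
Let $J_k^*$ be the corresponding value of $J_k$. For $k=3,4$, the function $z^{4-k}H(z)/(z+a)^3$ has no pole at $0$, and the sum of all its residues is zero. Thus $J_k^*$ is minus its residue at $-a$, that is,
$$
J_3^*=-H'(-a)+\frac a2\,H''(-a),\qquad J_4^*=-\frac12\,H''(-a).
$$
So $(J_3^*,J_4^*)$ has the same regular zeros as the map $(a,b)\mapsto(H'(-a),H''(-a))$.

The latter map depends smoothly on $\gamma$, including at $\gamma=0$, where
$$
H(z)=\frac{9z^2-8z+3}{9(z-b)(z-1)^2}.
$$
For $b=161/125$, expanding the numerator verifies that
$$
H(z)=\frac{125}{486}\left[\frac{(z+1/5)^3}{(z-b)(z-1)^2}-1\right].
$$
At $z=-1/5$ we therefore have $H'=H''=0$, $H\neq0$, and $H'''\neq0$. Since $\partial H/\partial b=H/(z-b)$, we get at $(a,b)=(1/5,161/125)$
$$
\frac{\partial}{\partial a}H'(-a)=0,\qquad
\frac{\partial}{\partial b}H'(-a)=-\frac{H(-a)}{(a+b)^2}\neq0,\qquad
\frac{\partial}{\partial a}H''(-a)=-H'''(-a)\neq0.
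$$
This point is thus a regular zero. Regular zeros persist under perturbations that are small in the $C^1$ norm. We can therefore fix a small $\gamma>0$ for which $(J_3^*,J_4^*)$ has a regular zero with $a>\gamma$ and $b>1$.

Finally, each $Q_\sigma$ belongs to a finite list of functions of $(z,a,b)$ that depends on neither $m$ nor $\delta$. Hence $J_k-J_k^*=O(\delta+1/m)$ in the $C^1$ norm on a fixed disc around this zero. Taking $\delta$ small and then $m_0$ large proves (F3).
\end{proof}

From now on we use this family, with $m_0$ so large that $\lambda\geqslant5$, and we set $d:=m-3$. Put $\omega(\sigma):=1$ for short chains of the first kind in (\ref{eq:short}), and $\omega(\sigma):=-1$ for those of the second kind. Reversal of $\sigma$ exchanges the two kinds, so $\sum_\sigma\omega(\sigma)=0$. The nonzero values along a short chain are $(-a,\gamma,b)$ or $(-a,-\gamma,b)$, respectively. Thus $\pi_\sigma=-\omega(\sigma)\,a\gamma b$, and the limit in (\ref{eq:zoom}) is a nonzero constant, independent of $u$, times
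$$
I_u(s):=\sum_{\sigma\ \mathrm{short}}\omega(\sigma)\,\Delta[(\Cdot-s)_+^{m-2}:u(A_0^\sigma),\ldots,u(A_d^\sigma)].
$$

Define the \emph{rank} of $A\in\Z$ by $\rho(A):=|A|-1$ if $m\in A$, and $\rho(A):=|A|-2$ otherwise. The rank is strictly increasing, takes its values in $\{0,\ldots,d\}$, and satisfies $\rho(A_j^\sigma)=j$ for both kinds of short chains. In particular $I_\rho=0$. Let $\Z_j$ be the collection of sets of rank $j$. Let the \emph{weight} $p(A)$ be the sum of $\omega(\sigma)$ over the short chains through $A$, so that
\begin{equation}\label{eq:total}
\sum_{A\in\Z_j}p(A)=0\qquad(j=0,\ldots,d).
\end{equation}
The next lemma shows that the ranks can be perturbed without interfering with one another. We write $W(z):=\prod_{j=0}^d(z-j)$.

\begin{lem}\label{lem:split}
Let $\xi:\Z\to\R$ satisfy
$$
\sum_{A\in\Z_j}p(A)\,\xi(A)^k=0\qquad(0\leqslant j\leqslant d,\ 1\leqslant k\leqslant m).
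$$
Assume that, on each $\Z_j$, either $\xi$ vanishes identically or it takes at least $m$ distinct values on sets of nonzero weight. Then, for small $\eta>0$, there are strictly increasing functions $u_\eta:\Z\to\R$ such that, for every $j$ and uniformly for $t$ in compact sets,
$$
\lim_{\eta\to0+}\frac{I_{u_\eta}(j+\eta t)}{\eta^{m-2}}=\frac{\psi_j(t)}{W'(j)},
\qquad\text{where}\quad \psi_j(t):=\sum_{A\in\Z_j}p(A)\,(\xi(A)-t)_+^{m-2}.
$$
\end{lem}

\begin{proof}
Let $u=\rho+\eta\zeta$, where $\zeta:\Z\to\R$ is close to $\xi$. For small $\eta$, this function is strictly increasing. For $A\in\Z_j$, define
$$
p_{\eta,\zeta}(A):=\sum_{\sigma:\,A_j^\sigma=A}\omega(\sigma)\prod_{i\neq j}\frac{u(A)-i}{u(A)-u(A_i^\sigma)}.
$$
This is a smooth function of $(\eta,\zeta)$ near $(0,\xi)$, and $p_{0,\zeta}(A)=p(A)$ for every $\zeta$. We wish to solve
\begin{equation}\label{eq:mom}
\sum_{A\in\Z_j}p_{\eta,\zeta}(A)\,\zeta(A)^k=0\qquad(0\leqslant j\leqslant d,\ 1\leqslant k\leqslant m).
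\end{equation}
On the ranks where $\xi$ vanishes we take $\zeta=0$, and the equations hold trivially. In each other rank we select $m$ sets of nonzero weight with distinct values of $\xi$. We treat their values $\zeta(A)$ as unknowns and keep $\zeta=\xi$ on all other sets. At $(0,\xi)$ the equations hold, and their Jacobian matrix with respect to the unknowns is block diagonal, with blocks $\big(k\,p(A)\,\xi(A)^{k-1}\big)_{k,A}$. These blocks are invertible Vandermonde matrices with rescaled rows and columns. Hence (\ref{eq:mom}) has a solution $\zeta=\xi+O(\eta)$, and we let $u_\eta:=u$ for this solution.

Set
$$
R(z):=\sum_{\sigma\ \mathrm{short}}\frac{\omega(\sigma)}{\prod_{i=0}^d(z-u(A_i^\sigma))}.
$$
Expand each term of $W(z)R(z)$ in partial fractions. The constant terms add up to $\sum_\sigma\omega(\sigma)=0$. On each of the circles $|z-i|=1/3$, $0\leqslant i\leqslant d$, we obtain
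$$
W(z)R(z)=\sum_{j=0}^d\sum_{A\in\Z_j}\frac{p_{\eta,\zeta}(A)\,\eta\zeta(A)}{z-j-\eta\zeta(A)}
=\sum_{j=0}^d\sum_{k\geqslant1}\frac{\eta^k}{(z-j)^k}\sum_{A\in\Z_j}p_{\eta,\zeta}(A)\,\zeta(A)^k.
$$
By (\ref{eq:mom}), it follows that $R(z)=O(\eta^{m+1})$ on these circles.

Now let $s=j+\eta t$, with $t$ bounded, and expand $I_u(s)$ by (\ref{eq:dist}). The sets of rank less than $j$ contribute nothing. The sets of a rank $i>j$ contribute the sum of the residues of $(z-s)^{m-2}R(z)$ inside the circle $|z-i|=1/3$, which is $O(\eta^{m+1})$. The sets of rank $j$ contribute
$$
\eta^{m-2}\sum_{A\in\Z_j}\frac{p_{\eta,\zeta}(A)}{\prod_{i\neq j}(u(A)-i)}\,(\zeta(A)-t)_+^{m-2}.
$$
The denominators tend to $W'(j)$, and the lemma follows.
\end{proof}

We can now prove the main result. The case $m=n$ gives the lower bound in (\ref{eq:main}), after enlarging the constant.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\geqslant m\geqslant m_0$, some Choquet integral of the form
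$$
h(\mathbf x)=g(x_1,\ldots,x_m)+\sum_{i=m+1}^n w_i\,x_i
$$
has a density with at least
$$
2^{n-1}\Big(1-\frac C{\sqrt m}-\frac{2nm^2}{2^m}\Big)
$$
modes.
\end{thm}

\begin{proof}
Let $r:=n-m$, $L':=[m-1]\setminus L$, and $\mu:=|L'|=m-1-\lambda$.

\emph{Blocks of total weight zero.} For $2\leqslant i\leqslant\lambda-2$ and $0\leqslant q\leqslant\mu-2$, consider the classes
\begin{align*}
\mathcal A^+_{i,q}&:=\{A\subseteq[m]: m\in A,\ |A\cap L|=i,\ |A\cap L'|=q\},\\
\mathcal A^-_{i,q}&:=\{A\subseteq[m]: m\notin A,\ |A\cap L|=i,\ |A\cap L'|=q+2\}.
\end{align*}
All these classes are disjoint. Each of their members contains at least two elements of $L$ and omits at least two. It therefore lies in $\Z$, and its rank is $j=i+q$. Counting the permutations (\ref{eq:short}) through $A$ gives
$$
p(A)=\begin{cases}\phantom{-}j!\,(d-j)!\,\alpha_i,&\text{if }A\in\mathcal A^+_{i,q},\\ -j!\,(d-j)!\,\beta_i,&\text{if }A\in\mathcal A^-_{i,q},\end{cases}
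$$
where $\alpha_i:=(\lambda-i)(\lambda-i-1)$ and $\beta_i:=i(i-1)$. These two numbers are positive, and they are distinct because $\lambda$ is odd. Put
$$
\tau:=\left\lfloor\frac{\min(|\mathcal A^+_{i,q}|,|\mathcal A^-_{i,q}|)}{\max(\alpha_i,\beta_i)}\right\rfloor,
\qquad N_{i,q}:=\tau\min(\alpha_i,\beta_i).
$$
If $N_{i,q}\geqslant n$, we form a \emph{block} out of $\tau\beta_i$ members of $\mathcal A^+_{i,q}$ and $\tau\alpha_i$ members of $\mathcal A^-_{i,q}$. Its total weight is zero.

\emph{Choice of $\xi$.} Recall the Gauss--Chebyshev quadrature rule \cite[\S15.3]{Sze75}: the mean of a polynomial of degree less than $2N$ over the $N$ nodes $\cos\frac{(2l-1)\pi}{2N}$, $1\leqslant l\leqslant N$, equals its integral against the arcsine law on $[-1,1]$. Give each block an interval of length one, with these intervals at mutual distances greater than $2^{r+1}$, and transport the rule affinely to each interval. Let $\xi$ map the members of positive weight of the block bijectively to the nodes of the $\tau\beta_i$-point rule. Let it map those of negative weight bijectively to the nodes of the $\tau\alpha_i$-point rule. Put $\xi=0$ on the sets that belong to no block.

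For a given block, the signed measure with mass $p(A)$ at each $\xi(A)$ is a multiple of the difference of the two rules. It is nonzero, because the rules have different numbers of nodes, and it annihilates the polynomials of degree less than $2N_{i,q}$. Since $N_{i,q}\geqslant m$, the hypotheses of Lemma~\ref{lem:split} hold. By (\ref{eq:total}), the sets of rank $j$ that belong to no block have total weight zero. Hence $\psi_j$ is the sum, over the blocks of rank $j$, of the functions
$$
\psi_{i,q}(t):=\sum_{A\text{ in the block}}p(A)\,(\xi(A)-t)_+^{m-2}.
$$
Each $\psi_{i,q}$ is nonzero and vanishes outside the interval of its block. It is also orthogonal to $t^k$ for $k\leqslant2N_{i,q}-m$. Indeed, if $c$ is the left end of the interval, then $\int_c^x(x-t)^{m-2}t^k\,\mathrm dt$ is a polynomial in $x$ of degree $m-1+k<2N_{i,q}$.

Let $V:=\sum_{l=1}^r2^lX_{m+l}$. We apply Lemma~\ref{lem:copy} with $w=1$ and $\kappa=2N_{i,q}-m+1$. The function $\E[\psi_{i,q}(t-V)]$ has at least $2^r(2N_{i,q}-n+1)$ sign changes, and different blocks give functions supported in disjoint intervals. So the functions $\E[\psi_j(t-V)]$, $0\leqslant j\leqslant d$, have together at least
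$$
S:=2^r\sum_{\text{blocks}}(2N_{i,q}-n+1)
$$
sign changes.

\emph{The Choquet integral.} Apply Lemma~\ref{lem:zoom} to the function $u_\eta$ of Lemma~\ref{lem:split}, and set
$$
h(\mathbf x):=h_{v^\varepsilon}(x_1,\ldots,x_m)+\varepsilon\eta\sum_{l=1}^r2^l\,x_{m+l}.
$$
This is the Lov\'asz extension of a nondecreasing set function on $[n]$, and its density is $f(y)=\E[f_{v^\varepsilon}(y-\varepsilon\eta V)]$. Since $V$ is bounded, the two lemmas give
$$
\lim_{\eta\to0+}\ \lim_{\varepsilon\to0+}\ \frac{f'\big(\varepsilon(j+\eta t)\big)}{\varepsilon\,\eta^{m-2}}=c_j\,\E[\psi_j(t-V)]
$$
with constants $c_j\neq0$. Fix finitely many pairs $(j,t)$ that witness the $S$ sign changes. Choose $\eta$ small enough, and then $\varepsilon$ small enough. Then $f'$ has at least $S$ sign changes on an interval where $f$ is of class $C^1$. After normalization, $h$ is a Choquet integral of the required form, and its number of modes is at least
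\begin{equation}\label{eq:count}
\lfloor S/2\rfloor\;\geqslant\;2^r\sum_{i,q}(N_{i,q}-n).
\end{equation}
The sum here may be taken over all pairs $(i,q)$, because those without a block contribute negative terms.

\emph{Counting.} There are at most $m^2$ pairs $(i,q)$, and rounding down in $\tau$ decreases $N_{i,q}$ by at most $m^2$. Therefore
$$
\sum_{i,q}N_{i,q}\geqslant
\left[\sum_{i=0}^{\lambda}\binom\lambda i\frac{\min(\alpha_i,\beta_i)}{\max(\alpha_i,\beta_i)}\right]
\left[\sum_{q=0}^{\mu-2}\min\left\{\binom\mu q,\binom\mu{q+2}\right\}\right]-m^4,
$$
where the added terms $i=0,1,\lambda-1,\lambda$ are zero. We have $|\alpha_i-\beta_i|=(\lambda-1)|\lambda-2i|$ and $\max(\alpha_i,\beta_i)\geqslant(\lambda^2-1)/4$. So the ratio in the first bracket is at least $1-4|\lambda-2i|/\lambda$. By the Cauchy--Schwarz inequality, that bracket is at least $2^\lambda(1-4/\sqrt\lambda)$. The binomial coefficients $\binom\mu q$ are unimodal along each parity class of $q$, so the second bracket is at least
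$$
2^\mu-2\binom\mu{\lfloor\mu/2\rfloor}\geqslant2^\mu\Big(1-\frac2{\sqrt\mu}\Big).
$$
Thus the right-hand side of (\ref{eq:count}) is at least
$$
2^{n-m}\left[2^{m-1}\Big(1-\frac4{\sqrt\lambda}-\frac2{\sqrt\mu}\Big)-m^4-nm^2\right].
$$
Both $\lambda$ and $\mu$ exceed a fixed positive multiple of $m$, and the theorem follows.
\end{proof}

\begin{rem}
\begin{enumerate}
\item[(i)] Proposition~\ref{prop:upper} does not assume monotonicity. Hence (\ref{eq:main}) also holds for the maximum over all linear combinations of lattice polynomials that have a density. Asymptotically, monotonicity does not reduce this maximum.
\item[(ii)] The inequalities (\ref{eq:modes}) persist under small changes of $v$. The lower bound in (\ref{eq:main}) is therefore reached on a nonempty open set of capacities, and in particular by strictly increasing capacities with rational values.
\item[(iii)] The modes we construct lie in a very short interval, and we give no lower bound on the size of the oscillations. The theorem concerns the exact shape of the density. It does not rule out good approximations of the distribution, such as those discussed in \cite[\S7]{KM09}.
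\end{enumerate}
\end{rem}

%------------------------------------------------------------------ Section 4
\section{Application to capacities with few parameters}

Every Choquet integral has a unique expansion
\begin{equation}\label{eq:mob}
h(\mathbf x)=\sum_{\varnothing\neq A\subseteq[n]}c_A\,\min_{i\in A}x_i,
\end{equation}
whose coefficients form the M\"obius transform of its capacity \cite[\S2]{MK08}. In aggregation theory one usually keeps only a few of these terms. In particular, the integral is called \emph{$k$-additive} \cite{Gra97} if $c_A=0$ whenever $|A|>k$. One might expect exponentially many modes to require exponentially many terms. This is not the case.

\begin{cor}
For all large $n$, there is a Choquet integral of $n$ variables with $O(n\log^3n)$ nonzero terms in (\ref{eq:mob}) whose density has $2^{n-1}\big(1-O(1/\sqrt{\log n})\big)$ modes. Its nonlinear terms involve only $(1+o(1))\log_2n$ of the variables.
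\end{cor}

\begin{proof}
Take $m=\lceil\log_2n+3\log_2\log_2n\rceil$ in Theorem~\ref{thm:main}. Then $nm^22^{-m}=O(1/\log n)$, and there are at most $2^m+n$ terms.
\end{proof}

The exponential rate is preserved even when the order of additivity is bounded.

\begin{thm}\label{thm:kadd}
There is an absolute constant $k$ such that, for all large $n$, some $k$-additive Choquet integral of $n$ variables, with $O(n)$ nonzero terms in (\ref{eq:mob}), has a density with at least $2^{n-O(\sqrt n)}$ modes.
\end{thm}

\begin{proof}
Fix the flat family of Lemma~\ref{lem:family} with $m=m_0$. Let $\ell:=\lceil\sqrt{2n+4}\,\rceil$, $T:=\{m+1,\ldots,m+\ell\}$, and $r:=n-m-\ell$.

Consider the set functions $\varphi$ on $T$ whose M\"obius transform is supported on singletons and pairs. They form a vector space of dimension $\ell(\ell+1)/2>n+2$. Let $\mathcal U$ be a small neighborhood, in this space, of $B\mapsto\sum_{m+i\in B}2^{-i}$. We choose it so that all its members are strictly increasing and have $2^\ell$ distinct values in $[0,1)$, always in the same order. By (\ref{eq:dens}) and (\ref{eq:dist}), the coefficient of $(\varphi(B)-y)_+^{\ell-1}$ in $f_\varphi$ is a sum of terms of the same sign $(-1)^{\ell-|B|}$. The values of $\varphi$ are thus exactly the jump points of $f_\varphi^{(\ell-1)}$, so the law of $Y_\varphi$ determines $\varphi\in\mathcal U$. On the other hand, the first $n+2$ moments of $Y_\varphi$ define a continuous map $\mathcal U\to\R^{n+2}$, which is not injective by the Borsuk--Ulam theorem. We obtain $\varphi_+,\varphi_-\in\mathcal U$ that give different laws with the same first $n+2$ moments.

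Let $U_\pm$ be the sum of $Y_{\varphi_\pm}$ and $d$ further independent uniform variables on $[0,1]$. Then $U_+$ and $U_-$ have the same first $n+2$ moments, but different moment-generating functions. Consequently,
$$
\psi(s):=\E[(U_+-s)_+]-\E[(U_--s)_+]
$$
is nonzero, continuous, compactly supported, and orthogonal to the polynomials of degree at most $n$.

Extend $v_\theta$ to $[m]\cup T$ by $v_\theta(A\cup B):=v_\theta(A)$ for $A\subseteq[m]$ and $B\subseteq T$. The densities are unchanged, and every maximal chain projects onto a maximal chain of $2^{[m]}$. So the extended family is flat. For $A\in\Z$ and $B\subseteq T$, put
$$
u(A\cup B):=\begin{cases}\rho(A)+\varphi_+(B),&\text{if }m\in A,\\ \rho(A)+\varphi_-(B),&\text{if }m\notin A.\end{cases}
$$
This function is strictly increasing, because $\rho$ and $\varphi_\pm$ are strictly increasing, $\rho$ is integer-valued, and $0\leqslant\varphi_\pm<1$.

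A chain of the extended family is short exactly when it projects onto a short chain $\sigma$ and passes through both $A_0^\sigma$ and $A_d^\sigma\cup T$. For fixed $\sigma$, these chains correspond to the maximal chains of $\{0,\ldots,d\}\times2^T$. Along them $u$ takes the values $j+\varphi_\pm(B)$, the subscript being the sign of $\omega(\sigma)$. Now $U_\pm$ is the variable associated with the set function $D\cup B\mapsto|D|+\varphi_\pm(B)$, where $D\subseteq[d]$ and $B\subseteq T$. The maximal chains of $2^{[d]\cup T}$ give the same lists of values, each $d!$ times. Apply (\ref{eq:Eg}) in dimension $d+\ell$ to $g=(\Cdot-s)_+^{d+\ell+1}$, noting that $d+\ell+1=(m+\ell)-2$. Since the two kinds of short chains $\sigma$ are equally numerous, the limit (\ref{eq:zoom}) for the extended family is a nonzero multiple of $\psi(s)$.

Let $w$ be the length of an interval that supports $\psi$, and set
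$$
h(\mathbf x):=h_{v^\varepsilon}(x_1,\ldots,x_{m+\ell})+\varepsilon w\sum_{i=1}^r2^i\,x_{m+\ell+i}.
$$
By Lemma~\ref{lem:zoom}, and by Lemma~\ref{lem:copy} with $\kappa=n+1$, the derivative of its density has at least $2^r(n+1-r)\geqslant2^{r+1}$ sign changes when $\varepsilon$ is small. Hence there are at least $2^r=2^{n-O(\sqrt n)}$ modes.

Finally, normalize $h$. Apart from the $r$ linear terms, its expansion (\ref{eq:mob}) involves only subsets of $[m]\cup T$ with at most two elements in $T$. There are $O(\ell^2)=O(n)$ such subsets, and we may take $k=m_0+2$.
\end{proof}

We have not determined the least admissible $k$, and we do not know whether $2$-additive Choquet integrals can have exponentially many modes. Unimodality, however, already fails for three criteria.

\begin{exmp}
Consider the Choquet integral
$$
h(x_1,x_2,x_3)=\tfrac34\,x_1+\tfrac14\,\mathrm{median}(x_1,x_2,x_3).
$$
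Each of its two summands has a log-concave density. Its six chains give the knots $(0,\frac34,1,1)$, $(0,0,1,1)$, and $(0,0,\frac14,1)$, each twice. For $\frac14\leqslant y\leqslant\frac34$, formula (\ref{eq:dens}) yields
$$
f(y)=\tfrac43\,y^2+2y(1-y)+\tfrac43\,(1-y)^2=1+\tfrac13\big(y^2+(1-y)^2\big).
$$
The density thus has a strict local minimum at the expected value $\frac12$, and a mode on each side of it.
\end{exmp}

\end{document}
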